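# Restarted Gaussian Continuation Attains the NP-Hardness Threshold for Coercive Separable Objectives under Linear Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

How far from the global minimum can the continuation method end, and could another efficient method end closer? We study both questions for the minimization of an average of nonconvex penalties over an affine subspace. The penalties act on blocks of fixed dimension. They must be Hölder continuous with polynomially growing constants and grow at least like a positive power of the norm. To every such family we attach an optimization complexity $\alpha(\lambda)$, given by a variational formula in the Gaussian smoothings of single penalties. We prove that Gaussian continuation, restarted with bandwidths learned from its own earlier runs, reaches the value $\lambda f^*+\alpha(\lambda)+\epsilon$, where $f^*$ is the global minimum. The number of steps is polynomial in the size, the initial objective value and $1/\epsilon$. No path of minimizers is assumed to exist. We also prove that, unless P = NP, no polynomial time algorithm can replace $\alpha(\lambda)$ by a smaller constant.

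## 1 Introduction

Many energies in vision and learning are sums of small nonconvex terms that interact linearly. Examples include regression with a nonconvex loss, sparse recovery, and reconstruction with nonconvex data and smoothness terms. A standard way to minimize them is the ***continuation method*** (Blake and Zisserman 1987). It blurs the terms, finds a minimizer, and updates that minimizer while the blur is removed.

Mobahi and Fisher (2015) asked which property of an objective determines how well this works. Assuming that a continuous path of stationary points exists, they bounded the final value in terms of the minimum of the blurred objective and a smoothness norm, which they named the ***optimization complexity***. Such a bound does not compare the endpoint with the global minimum. It also does not say whether a large complexity reflects real difficulty or only a weakness of the method.

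This paper identifies a complexity that does both. We summarize the result here and state it fully in Theorem 5. Consider

$$f(\boldsymbol x)=\frac1n\sum_{i=1}^n\psi_i(\boldsymbol x_i),\qquad \boldsymbol x\in\mathcal W\subseteq(\mathbb R^k)^n, \tag{1}$$

where $\mathcal W$ is any affine subspace and $k$ is fixed. The penalties $\psi_i$ come from a family $\mathcal P$ that satisfies the growth and continuity conditions (4). Let $f^*$ be the minimum of $f$ on $\mathcal W$. For $\lambda\ge1$ define

$$\alpha(\lambda)\triangleq\sup\ \inf_{\sigma\ge0}\ \sum_j p_j\Big(\mathbb E\,\psi_j\big(\mathbb E\boldsymbol Y_j+\sigma\operatorname{Cov}(\boldsymbol Y_j)^{1/2}\boldsymbol Z\big)-\lambda\,\mathbb E\,\psi_j(\boldsymbol Y_j)\Big). \tag{2}$$

Here $\boldsymbol Z$ is a standard Gaussian vector in $\mathbb R^k$. The supremum is over finite lists of weights $p_j>0$ summing to one, penalties $\psi_j\in\mathcal P$, and random vectors $\boldsymbol Y_j$ with finitely many values. We show that restarted Gaussian continuation finds $\hat{\boldsymbol x}\in\mathcal W$ with

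$$f(\hat{\boldsymbol x})\le\lambda f^*+\alpha(\lambda)+\epsilon . \tag{3}$$

We also show that guaranteeing $\lambda f^*+\beta$ is ***NP-hard*** for every $\beta<\alpha(\lambda)$. Gaussian smoothing therefore determines exactly what efficient algorithms can guarantee on (1).

For example, the double well $(\|\boldsymbol y\|^2-1)^2$ has $\alpha(1)=2/3$. Restarted continuation always gets within $2/3+\epsilon$ of the global minimum, and getting within $2/3-\epsilon$ is NP-hard.

The general result uses a separate bandwidth for each block and several runs. For a single isotropic run we prove optimality in a narrower setting (Corollary 7). The threshold is a worst case over all subspaces, so structured instances may be easier.

We write $\operatorname{avg}_i$ for $\frac1n\sum_{i=1}^n$ and $\langle A,B\rangle$ for $\operatorname{tr}(AB)$. Norms are Euclidean for vectors and are operator norms for matrices and higher derivatives. For $C\succeq0$, the ***Gaussian smoothing*** of $\psi$ is

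$$\psi[C](\boldsymbol y)\triangleq\mathbb E\,\psi(\boldsymbol y+C^{1/2}\boldsymbol Z).$$

## 2 Optimization by Continuation

Global guarantees for continuation are known when the smoothed objectives are strongly convex near their minimizers (Hazan, Levy, and Shalev-Shwartz 2016; Yi et al. 2026), and in planted models such as tensor PCA (Anandkumar et al. 2017). In general the global minimizer can jump as the bandwidth changes (Jo 2026). The classical estimate for separable problems uses the gap between a penalty and its convex envelope (Aubin and Ekeland 1976). That gap is what (2) becomes when $\lambda=1$ and $\sigma$ is fixed at zero.

The closest results come from approximation algorithms. Gaussian rounding of semidefinite relaxations (Goemans and Williamson 1995; Nesterov 1998) is optimal for several homogeneous problems. These include the $\ell_p$ Grothendieck problem (Kindler, Naor, and Schechtman 2010; Guruswami et al. 2012), the little Grothendieck problem (Briët, Regev, and Saket 2015), and $2\to q$ norms with $q<2$ (Bhattiprolu et al. 2019). Raghavendra (2008) characterized the thresholds of all finite constraint satisfaction problems by a reduction from Unique Games. Our theorem is a counterpart for real variables and exact linear constraints, and it needs no homogeneity.

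We borrow several ideas. Our reduction adapts that of Guruswami et al. (2012), and Lemma 4 is the decoding argument of Briët, Regev, and Saket (2015). Testing the Hessian at a local optimum against a global solution appears in Montanari (2016) and Mei et al. (2017). Shrinking a variance in order to derandomize appears in Bhargava and Kosaraju (2005). Our restarts form a primal-dual scheme in the manner of Arora and Kale (2007), driven by online gradient descent (Zinkevich 2003).

We now fix the setting. A family $\mathcal P$ of functions $\psi:\mathbb R^k\to[0,\infty)$ is ***admissible*** if there is $L\ge1$ such that every member satisfies

$$\psi(\boldsymbol 0)\le L,\qquad \psi(\boldsymbol y)\ge\|\boldsymbol y\|^{1/L}-L,\qquad |\psi(\boldsymbol y)-\psi(\boldsymbol y')|\le L(1+\|\boldsymbol y\|+\|\boldsymbol y'\|)^L\|\boldsymbol y-\boldsymbol y'\|^{1/L}, \tag{4}$$

and can be evaluated to any fixed accuracy in polynomial time. A positive definite quadratic plus a finite sum of Gaussian radial basis functions (RBFs), shifted to be nonnegative, is an example.

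An ***instance*** consists of $\psi_1,\dots,\psi_n\in\mathcal P$ and $\mathcal W=\boldsymbol x^\circ+\mathcal V$. The point $\boldsymbol x^\circ$ and a basis of the linear space $\mathcal V$ are rational. An unconstrained energy $\operatorname{avg}_i\psi_i(B_i\boldsymbol u+\boldsymbol b_i)$ takes this form after the substitution $\boldsymbol x_i=B_i\boldsymbol u+\boldsymbol b_i$.

Given covariances $C_i\succeq0$, the ***Gaussian homotopy*** is

$$g(\boldsymbol x;t)\triangleq\operatorname{avg}_i\psi_i[tC_i+\delta^2I](\boldsymbol x_i),\qquad 0\le t\le1 .$$

This is $f$ convolved with a block diagonal Gaussian kernel. It is minimized on $\mathcal W$, as in smoothed $\ell_0$ recovery (Mohimani, Babaie-Zadeh, and Jutten 2009). The small floor $\delta>0$ handles nonsmooth penalties. It may be zero if the penalties are $C^4$ with bounded fourth derivatives.

At stage $l$, the local solver must return $\boldsymbol x^l\in\mathcal W$ such that

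$$g(\boldsymbol x^l;t_l)\le g(\boldsymbol x^{l-1};t_l),\qquad \boldsymbol v^T\nabla^2g(\boldsymbol x^l;t_l)\,\boldsymbol v\ge-\eta\operatorname{avg}_i\|\boldsymbol v_i\|^2\quad\forall\boldsymbol v\in\mathcal V. \tag{5}$$

Any local minimizer reached by descent satisfies (5) with $\eta=0$.

**Algorithm 1** One Run of Gaussian Continuation

1. Input: $\boldsymbol m\in\mathcal W$, covariances $C_i$, and parameters $\delta,\eta,K$. Set $\boldsymbol x^{-1}=\boldsymbol m$.
2. For $l=0,\dots,K$, set $t_l=1-l/K$ and find $\boldsymbol x^l$ satisfying (5).
3. Output $\hat{\boldsymbol x}=\boldsymbol x^K$ and the average curvatures $H_i\triangleq\frac1K\sum_{l=0}^{K-1}\nabla^2\psi_i[t_lC_i+\delta^2I](\boldsymbol x^l_i)$.

## 3 Analysis

This section states the results and explains how they fit together. The proofs are in the supplementary appendix.

### 3.1 Path Independent Analysis

Like Mobahi and Fisher, we want to bound the final value without knowing where the iterates go. By the heat equation, the change in value at each stage is governed by the curvature at the current point. The solver constrains that same curvature. Both relations are linear in the curvature, so they survive averaging over the run.

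**Lemma 1 (Value and Curvature)** *Let $M$ bound the fourth derivative of $\psi_i[tC_i+\delta^2I]$ at $\boldsymbol x_i^l$, for all $i$, $l$ and $t\in[0,1]$. Then the output of Algorithm 1 satisfies*

$$g(\hat{\boldsymbol x};0)\le g(\boldsymbol m;1)-\tfrac12\operatorname{avg}_i\langle H_i,C_i\rangle+\frac{M\max_i(\operatorname{tr}C_i)^2}{8K}, \tag{6}$$

$$\operatorname{avg}_i\boldsymbol v_i^TH_i\boldsymbol v_i\ge-\eta\operatorname{avg}_i\|\boldsymbol v_i\|^2\qquad\forall\boldsymbol v\in\mathcal V. \tag{7}$$

The iterates may jump between basins without affecting the lemma.

### 3.2 Choice of the Bandwidths

We call a list $\mathcal M=(p_j,\psi_j,\boldsymbol Y_j)_j$ as in (2) a ***mixture***, and define

$$\operatorname{cost}(\mathcal M)\triangleq\sum_jp_j\mathbb E\psi_j(\boldsymbol Y_j),\qquad G_{\mathcal M}(\sigma)\triangleq\sum_jp_j\,\psi_j[\sigma^2\operatorname{Cov}\boldsymbol Y_j](\mathbb E\boldsymbol Y_j),\qquad G^*_{\mathcal M}\triangleq\inf_{\sigma\ge0}G_{\mathcal M}(\sigma).$$

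Thus $\alpha(\lambda)=\sup_{\mathcal M}\big(G^*_{\mathcal M}-\lambda\operatorname{cost}(\mathcal M)\big)$.

The algorithm keeps, for each block, a distribution $\nu_i$ on the grid $\mathcal S\triangleq h\mathbb Z^k\cap[-R,R]^k$, where $R$ and $1/h$ are integers. Its mean supplies the starting point, and its covariance supplies the shape of the kernel. Let $\mathcal K$ be the polytope of all $\nu=(\nu_1,\dots,\nu_n)$ whose means form a point of $\mathcal W$. We regard each $\nu\in\mathcal K$ as a mixture with weights $1/n$.

**Algorithm 2** Restarted Gaussian Continuation

Start from any $\nu\in\mathcal K$. Repeat the following round $T$ times, and output the best $\hat{\boldsymbol x}$ found.

1. Let $\boldsymbol m_i$ be the mean of $\nu_i$. Choose $\sigma$ to minimize $G_\nu$ over a fixed finite grid that contains $0$.
2. Run Algorithm 1 from $\boldsymbol m$ with $C_i=\sigma^2\operatorname{Cov}\nu_i$. At stage $l$, descend from whichever of $\boldsymbol x^{l-1}$ and $\boldsymbol m$ has the smaller value of $g(\cdot\,;t_l)$.
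3. For $\boldsymbol y\in\mathcal S$, set $q_i(\boldsymbol y)=\lambda\psi_i(\boldsymbol y)-\frac{\sigma^2}2(\boldsymbol y-\boldsymbol m_i)^TH_i(\boldsymbol y-\boldsymbol m_i)$.
4. Replace $\nu$ by the Euclidean projection of $\nu-\theta q$ onto $\mathcal K$.

The curvature term widens the kernel where the run met positive curvature and narrows it where the run met negative curvature. No semidefinite program is solved, and nothing is sampled.

We count ***steps*** in exact real arithmetic. A step is an arithmetic operation, an evaluation of a smoothed penalty or its first two derivatives, a computation of a least eigenvector, or a projection onto $\mathcal K$ (a convex quadratic program). A quantity is ***polynomially bounded*** if it is at most a polynomial in $n$, $f(\boldsymbol x^\circ)$, $\lambda$ and $1/\epsilon$, where the polynomial depends only on $k$ and $L$. We write $\langle q,\nu\rangle\triangleq\operatorname{avg}_i\sum_{\boldsymbol y}q_i(\boldsymbol y)\nu_i(\boldsymbol y)$.

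**Lemma 2 (One Round)** *Let $\mathcal P$ be admissible, $\lambda\ge1$ and $0<\epsilon\le1$. The parameters can be chosen, together with a fixed $\nu^*\in\mathcal K$, so that a round started from any $\nu\in\mathcal K$ satisfies*

$$f(\hat{\boldsymbol x})\le\alpha(\lambda)+\langle q,\nu\rangle+4\epsilon,\qquad \langle q,\nu^*\rangle\le\lambda f^*+2\epsilon. \tag{8}$$

*Moreover, $|\mathcal S|$ and $\max_{i,\boldsymbol y}|q_i(\boldsymbol y)|$ are polynomially bounded, and the round can be carried out in a polynomially bounded number of steps.*

A run that ends well above the bound (3) therefore has $\langle q,\nu-\nu^*\rangle$ large. The update then moves $\nu$ closer to $\nu^*$, which cannot happen too often.

### 3.3 Lower Bounding Every Efficient Algorithm

We next turn any mixture into a hard instance. Let $\boldsymbol\mu_j=\mathbb E\boldsymbol Y_j$, and let $\boldsymbol Y_j^1,\boldsymbol Y_j^2,\dots$ be independent copies of $\boldsymbol Y_j$. For $\boldsymbol a\in\mathbb R^D$ define

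$$F(\boldsymbol a)\triangleq\sum_jp_j\,\mathbb E\,\psi_j\Big(\boldsymbol\mu_j+\sum_{l=1}^Da_l(\boldsymbol Y_j^l-\boldsymbol\mu_j)\Big). \tag{9}$$

At a standard basis vector, $F$ equals $\operatorname{cost}(\mathcal M)$. At a spread out vector of bounded norm, the central limit theorem replaces each sum by a Gaussian. All terms share the ***same*** vector $\boldsymbol a$, so they share one bandwidth $\sigma=\|\boldsymbol a\|$. This is why the lower bound matches (2).

**Lemma 3** *For every mixture of admissible penalties and every $\epsilon>0$, there are $r,\tau>0$, independent of $D$, such that $F(\boldsymbol a)\ge G^*_{\mathcal M}-\epsilon$ whenever $\|\boldsymbol a\|>r$ or $\|\boldsymbol a\|_\infty\le\tau$.*

Appendix A describes an NP-hard labeling problem. Its constraints can be written as linear equations on vectors $\boldsymbol a_u$, one for each vertex $u$ of a graph. A perfect labeling solves these equations with basis vectors. Without a good labeling, no solution resembles that.

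**Lemma 4** *For all $r,\tau,\omega>0$, the parameters of Smooth Label Cover can be chosen so that the following holds on NO instances. In every solution of (15), the fraction of vertices with $\|\boldsymbol a_u\|\le r$ and $\|\boldsymbol a_u\|_\infty>\tau$ is less than $\omega$.*

### 3.4 Final Bound

**Theorem 5** *Let $\mathcal P$ be admissible and let $\lambda\ge1$.*

*(a) Let $0<\epsilon\le1$. With suitable parameters, and with any descent solver satisfying (5), Algorithm 2 returns on every instance a point $\hat{\boldsymbol x}\in\mathcal W$ with*

$$f(\hat{\boldsymbol x})\le\lambda f^*+\alpha(\lambda)+\epsilon .$$

*It can be carried out in a polynomially bounded number of steps.*

*(b) Let $\beta<\alpha(\lambda)$. Unless P = NP, no polynomial time algorithm returns on every instance a point $\boldsymbol x\in\mathcal W$ with $f(\boldsymbol x)\le\lambda f^*+\beta$. This holds even when $f(\boldsymbol x^\circ)$ is bounded by a constant.*

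Part (b) includes the case $\alpha(\lambda)=\infty$. The restriction to bounds that are affine in $f^*$ loses nothing, as the next result shows.

**Corollary 6** *Let $\mathcal P$ be admissible, and let $c$ exceed some value taken by a member of $\mathcal P$. Define $\Gamma(c)\triangleq\sup\{G^*_{\mathcal M}:\operatorname{cost}(\mathcal M)\le c\}$. Consider the task of finding $\boldsymbol x\in\mathcal W$ with $f(\boldsymbol x)\le s$, given that $f^*\le c$. If $s>\Gamma(c)$, Algorithm 2 solves it in a polynomially bounded number of steps. If $s<\Gamma(c)$, no polynomial time algorithm solves it unless P = NP.*

Restarts serve to learn the scale of each block. When the subspace is known to contain a sign vector, the ordinary method is already optimal.

**Corollary 7 (One Isotropic Run)** *Let $k=1$, and let all penalties equal an admissible $\psi\in C^4$ with $|\psi''''|\le M$. Suppose $\mathcal W$ is a linear subspace that contains an unknown vector of $\{-1,1\}^n$. Then Algorithm 1 with $\boldsymbol m=\boldsymbol 0$, $\delta=0$ and $C_i=\sigma^2$ gives*

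$$f(\hat{\boldsymbol x})\le\mathbb E\psi(\sigma Z)+\frac{\eta\sigma^2}2+\frac{M\sigma^4}{8K}.$$

*Unless P = NP, no polynomial time algorithm guarantees on these instances any fixed value below $\inf_\sigma\mathbb E\psi(\sigma Z)$.*

Here the number of stages needed does not depend on the dimension.

### 3.5 Evaluating $\alpha$

Formula (2) involves neither $n$ nor $\mathcal W$. Any one mixture bounds it from below. Fixing $\sigma$ and maximizing over a single pair $(\psi,\boldsymbol Y)$ bounds it from above. For polynomials and Gaussian RBFs the smoothings have closed forms, which makes both bounds explicit.

**Proposition 8**

*(a) Suppose $\mathcal P$ is admissible and each member grows faster than linearly. Then $\alpha(1)=0$ if all members are convex, and $\alpha(1)>0$ otherwise.*

*(b) For the double well $\psi(\boldsymbol y)=(\|\boldsymbol y\|^2-1)^2$, we have $\alpha(\lambda)=2/3$ for all $k$ and all $\lambda\ge1$.*

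*(c) For the Gaussian well $\psi(y)=1-e^{-y^2/2}+\rho y^2$ with $0<\rho\le6^{-4}$,*

$$1-3\rho^{1/4}\le\alpha(1)\le1-\tfrac12e^{-6}\rho^{1/4}.$$

Part (c) concerns the smoothed $\ell_0$ penalty that Mobahi and Fisher use as an example, with a ridge term added. Minimizing the ridge term alone gives error at most $1$. The best efficient improvement on that bound has order exactly $\rho^{1/4}$.

**Example** For the double well, the convex envelope gap is $1$. Local descent also falls short of $2/3$. Take $k=1$ and the line on which a fraction $p$ of the coordinates equal $u$ and the rest equal $2u-1$. The global minimum is $0$, at $u=1$. At $u=0$ the value is $p$, the slope is zero, and the second derivative is $32-36p$. Strict local minima therefore occur at values arbitrarily close to $8/9$.

## 4 Conclusion & Future Works

For every admissible family of penalties, we determined the best guarantee that an efficient algorithm can give over affine subspaces, assuming P ≠ NP. The answer is expressed through Gaussian smoothing, and restarted Gaussian continuation attains it. The curvature seen along a run either accounts for a good endpoint or shows how to correct the bandwidths.

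Our polynomial bounds have large degree, and we have not tested the algorithm in practice. We also do not know the exact worst case of a single isotropic run outside the setting of Corollary 7, or the thresholds for special geometries such as image grids.

# SUPPLEMENTARY APPENDIX

## A Preliminaries

**Smoothed Penalties** Let $\psi$ satisfy (4), let $C\succeq0$ and $0<\delta\le1$, and put $\Lambda=1+\|\boldsymbol y\|+\|C\|$. With a constant $c_0$ depending only on $k$ and $L$,

$$\tfrac17\Big(\max\{\|\boldsymbol y\|,\|C\|^{1/2}\}^{1/L}-L\Big)\le\psi[C](\boldsymbol y)\le c_0\Lambda^{L+1}, \tag{10}$$

$$\big|\psi[C+\delta^2I](\boldsymbol y)-\psi[C](\boldsymbol y)\big|\le c_0\Lambda^L\delta^{1/L}, \tag{11}$$

$$\big|\psi[\sigma^2C](\boldsymbol y)-\psi[\sigma'^2C](\boldsymbol y)\big|\le c_0\big((1+\sigma+\sigma')\Lambda\big)^{L+1}|\sigma-\sigma'|^{1/L}\qquad(\sigma,\sigma'\ge0), \tag{12}$$

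$$\big\|\nabla^j\psi[C+\delta^2I](\boldsymbol y)\big\|\le c_0\Lambda^{L+1}\delta^{-j}\qquad(j\le4). \tag{13}$$

To verify these, let $\boldsymbol X=C^{1/2}\boldsymbol Z$. We have $\|\boldsymbol X\|\ge\|C\|^{1/2}$ with probability at least $\Pr(|Z_1|\ge1)>2/7$. At least one of $\boldsymbol y\pm\boldsymbol X$ has norm at least $\max\{\|\boldsymbol y\|,\|\boldsymbol X\|\}$, and $\boldsymbol X$ is symmetric. Together with $\psi\ge0$ and (4), this gives the lower bound in (10).

By (4), $\psi(\boldsymbol y)$ is at most a constant times $(1+\|\boldsymbol y\|)^{L+1}$. This gives the upper bound in (10). It also gives (13), after the derivatives are placed on the Gaussian kernel of covariance $\delta^2I$.

For (11) and (12), apply the Hölder condition to the pairs $(\boldsymbol y+\boldsymbol X+\delta\boldsymbol Z',\ \boldsymbol y+\boldsymbol X)$ and $(\boldsymbol y+\sigma\boldsymbol X,\ \boldsymbol y+\sigma'\boldsymbol X)$, where $\boldsymbol Z'$ is an independent standard Gaussian. Then take expectations.

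**Smooth Label Cover** An instance consists of a regular graph $(\mathcal U,\mathcal E)$ and maps $\pi_{eu}:[D]\to[D']$, one for each edge $e$ and each endpoint $u$ of $e$. A labeling $\ell:\mathcal U\to[D]$ satisfies $e=(u,w)$ if

$$\pi_{eu}(\ell(u))=\pi_{ew}(\ell(w)). \tag{14}$$

We use the following theorem of Guruswami et al. (2012), which builds on Khot (2002). The form given here is Theorem 2.1 of Briët, Regev, and Saket (2015).

*For all $\zeta,\gamma>0$ there are integers $D,D'$ depending on $(\zeta,\gamma)$, and $b$ depending only on $\zeta$, for which the following cases are NP-hard to distinguish. YES: some labeling satisfies all edges. NO: every labeling satisfies less than a fraction $\zeta$ of the edges. This holds for instances with three properties.*

1. *For every vertex $u$ and labels $l\ne l'$, at most a fraction $\gamma$ of the edges $e$ at $u$ have $\pi_{eu}(l)=\pi_{eu}(l')$.*
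2. *Every fiber of every map $\pi_{eu}$ has at most $b$ elements.*
3. *For every $\omega>0$, any set of $\omega|\mathcal U|$ vertices spans at least $\frac{\omega^2}2|\mathcal E|$ edges.*

The associated linear system, in unknowns $\boldsymbol a_u\in\mathbb R^D$, is

$$\sum_{l\in\pi_{eu}^{-1}(d)}a_{u,l}=\sum_{l\in\pi_{ew}^{-1}(d)}a_{w,l}\qquad\forall e=(u,w)\in\mathcal E,\ d\in[D']. \tag{15}$$

## B Proofs

**Proof of Lemma 1** Fix $l<K$, and put $\phi_i(t)=\psi_i[tC_i+\delta^2I](\boldsymbol x_i^l)$. The heat equation gives

$$\phi_i'(t)=\tfrac12\big\langle C_i,\nabla^2\psi_i[tC_i+\delta^2I](\boldsymbol x_i^l)\big\rangle .$$

Applying it a second time and diagonalizing $C_i$ gives $|\phi_i''|\le M(\operatorname{tr}C_i)^2/4$. By (5) and Taylor's theorem,

$$
\begin{aligned}
g(\boldsymbol x^{l+1};t_{l+1})&\le g(\boldsymbol x^l;t_l-1/K)\\
&\le g(\boldsymbol x^l;t_l)-\frac1K\operatorname{avg}_i\phi_i'(t_l)+\frac{M\max_i(\operatorname{tr}C_i)^2}{8K^2}.
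\end{aligned}
$$

Sum over $l=0,\dots,K-1$ and use $g(\boldsymbol x^0;1)\le g(\boldsymbol m;1)$ to obtain (6). Averaging the second condition of (5) over the same stages gives (7). □

**Proof of Lemma 2** We choose the parameters in order. Each depends only on earlier ones, and each can be taken polynomially bounded with a polynomially bounded reciprocal.

*The box.* Let $R=\lceil(nf(\boldsymbol x^\circ)+L)^L\rceil$. By (4), $f$ has a global minimizer $\boldsymbol x^*$ on $\mathcal W$, and all blocks of $\boldsymbol x^*$ and $\boldsymbol x^\circ$ lie in $[-R,R]^k$. Let $P\ge1$ bound both the values and the $1/L$-Hölder constants of the penalties on this box. Every distribution on the box has $\operatorname{tr}\operatorname{Cov}\le kR^2$.

*The grid for $\sigma$.* Choose $v_0\in(0,1]$ with $\lambda P(kv_0)^{1/(2L)}\le\epsilon$, and put $\bar\sigma=(7nP+L)^L/\sqrt{v_0}$. By (12), there is a grid in $[0,\bar\sigma]$ of polynomially bounded size, containing $0$, on which the minimum of every $G_\nu$ is within $\epsilon$ of its minimum over $[0,\bar\sigma]$. We claim that the selected $\sigma$ satisfies

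$$G_\nu(\sigma)\le\alpha(\lambda)+\lambda\operatorname{cost}(\nu)+\epsilon. \tag{16}$$

Suppose first that $\|\operatorname{Cov}\nu_i\|>v_0$ for some $i$. For $\sigma'\ge\bar\sigma$, inequality (10) gives $G_\nu(\sigma')\ge P\ge G_\nu(0)$. The infimum $G^*_\nu$ is therefore attained in $[0,\bar\sigma]$, and (16) follows from the definition of $\alpha$.

Otherwise all the covariances have norm at most $v_0$. The Hölder condition and Jensen's inequality then give $\lambda|f(\boldsymbol m)-\operatorname{cost}(\nu)|\le\epsilon$. The mixture with constant vectors $\boldsymbol Y_i=\boldsymbol m_i$ shows that $f(\boldsymbol m)\le\alpha(\lambda)+\lambda f(\boldsymbol m)$. Since $G_\nu(\sigma)\le G_\nu(0)=f(\boldsymbol m)$, we again obtain (16).

*The iterates.* Put $\bar c=kR^2\bar\sigma^2$, so that $\operatorname{tr}C_i\le\bar c$. By (10), there is a polynomially bounded $B$ such that $g(\boldsymbol m;t)\le B$ for all $t\in[0,1]$ and all $\delta\le1$. Every stage descends from a point at least as good as $\boldsymbol m$. Hence every visited point has value at most $B$ at its stage. By (10), its blocks have norm at most $R'\triangleq(7nB+L)^L$. The blocks of $\boldsymbol m$ obey the same bound.

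*The remaining parameters.* Choose $\delta$ so that the error in (11) is at most $\epsilon$ whenever $\|\boldsymbol y\|\le R'$ and $\|C\|\le\bar c$. Using (13), choose $M\ge1$ to bound the derivatives of orders two to four whenever $\|\boldsymbol y\|\le R'+1$ and $\|C\|\le\bar c$. Set

$$K=\Big\lceil\frac{M\bar c^2}{8\epsilon}\Big\rceil,\qquad\eta=\frac\epsilon{2\bar c}.$$

Finally, choose $h$ so that

$$\lambda P(\sqrt k\,h)^{1/L}+\bar\sigma^2Mkh^2/8\le\epsilon. \tag{17}$$

*The first inequality in (8).* Apply (11), (6), (11) again, and (16):

$$
\begin{aligned}
f(\hat{\boldsymbol x})&\le g(\hat{\boldsymbol x};0)+\epsilon\\
&\le G_\nu(\sigma)-\tfrac{\sigma^2}2\operatorname{avg}_i\langle H_i,\operatorname{Cov}\nu_i\rangle+3\epsilon\\
&\le\alpha(\lambda)+\lambda\operatorname{cost}(\nu)-\tfrac{\sigma^2}2\operatorname{avg}_i\langle H_i,\operatorname{Cov}\nu_i\rangle+4\epsilon .
\end{aligned}
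$$

Since $\nu_i$ has mean $\boldsymbol m_i$, the two middle terms in the last line sum to $\langle q,\nu\rangle$.

*The second inequality in (8).* Round each coordinate of $\boldsymbol x^*_i$ at random to an adjacent multiple of $h$, preserving its mean. Let $\nu_i^*$ be the resulting distribution. Then $\nu^*\in\mathcal K$ and $\operatorname{tr}\operatorname{Cov}\nu_i^*\le kh^2/4$. With $\boldsymbol v=\boldsymbol x^*-\boldsymbol m\in\mathcal V$,

$$\langle q,\nu^*\rangle=\lambda\operatorname{cost}(\nu^*)-\tfrac{\sigma^2}2\operatorname{avg}_i\langle H_i,\operatorname{Cov}\nu_i^*\rangle-\tfrac{\sigma^2}2\operatorname{avg}_i\boldsymbol v_i^TH_i\boldsymbol v_i .$$

By (17) and $\|H_i\|\le M$, the first two terms total at most $\lambda f^*+\epsilon$. By (7) and $\|\boldsymbol v_i\|^2\le4kR^2$, the last term is at most $2\bar c\eta=\epsilon$.

*The number of steps.* We have $|\mathcal S|=(2R/h+1)^k$ and $|q_i(\boldsymbol y)|\le\bar q\triangleq\lambda P+2\bar cM$. It remains to exhibit a solver.

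While the second condition of (5) fails, take a least eigenvector $\boldsymbol v$ of the Hessian restricted to $\mathcal V$. Normalize it by $\operatorname{avg}_i\|\boldsymbol v_i\|^2=1$, and choose its sign so that the slope along it is nonpositive. Move by $s\boldsymbol v$, where $s=\eta/(M\sqrt n)$. Since $\|\boldsymbol v_i\|\le\sqrt n$, each block moves by at most $1$, and the third derivative along $\boldsymbol v$ is at most $M\sqrt n$ on this segment. The value thus drops by at least

$$\eta s^2/2-M\sqrt n\,s^3/6=\eta s^2/3 .$$

Values stay in $[0,B]$, so each of the $K+1$ stages ends within $3B/(\eta s^2)$ moves. □

**Proof of Lemma 3** If all covariances vanish, then $F\equiv G^*_{\mathcal M}$ and there is nothing to prove. Otherwise choose $j$ and a unit vector $\boldsymbol e$ such that $\xi_l=\boldsymbol e^T(\boldsymbol Y_j^l-\boldsymbol\mu_j)$ has variance $v>0$. The sum $X=\sum_la_l\xi_l$ satisfies

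$$\mathbb EX^2=v\|\boldsymbol a\|^2,\qquad\mathbb EX^4\le\kappa v^2\|\boldsymbol a\|^4,\qquad\kappa\triangleq\max\{3,\mathbb E\xi_1^4/v^2\}.$$

By the Paley–Zygmund inequality, $|X|\ge\|\boldsymbol a\|\sqrt{v/2}$ with probability at least $1/(4\kappa)$. The penalties are nonnegative and tend to infinity. Hence $F(\boldsymbol a)\to\infty$ as $\|\boldsymbol a\|\to\infty$, uniformly in $D$. This gives $r$.

Suppose that no $\tau$ works. Then there is a sequence of vectors, of arbitrary lengths, with $\|\boldsymbol a\|\le r$, $\|\boldsymbol a\|_\infty\to0$ and $F(\boldsymbol a)<G^*_{\mathcal M}-\epsilon$. Pass to a subsequence on which $\|\boldsymbol a\|\to\sigma$. By Lindeberg's central limit theorem, the argument of each $\psi_j$ in (9) converges in distribution to a Gaussian with mean $\boldsymbol\mu_j$ and covariance $\sigma^2\operatorname{Cov}\boldsymbol Y_j$. Since the penalties are continuous and nonnegative,

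$$\liminf F(\boldsymbol a)\ge G_{\mathcal M}(\sigma)\ge G^*_{\mathcal M},$$

which is a contradiction. □

**Proof of Lemma 4** Set $\zeta=\omega^2\tau^4/(64r^4)$, which determines $b$. Then set $N=16b^2r^2/\tau^2$ and $\gamma=\omega^2/(4N^2)$.

Suppose that the set $\mathcal U_0$ of vertices described in the lemma has at least $\omega|\mathcal U|$ elements. For $u\in\mathcal U_0$ define

$$\mathcal A_u=\{l:|a_{u,l}|\ge\tau/2\},\qquad\mathcal B_u=\{l:|a_{u,l}|\ge\tau/(4b)\}.$$

Then $1\le|\mathcal A_u|\le4r^2/\tau^2$ and $|\mathcal B_u|\le N$.

Call an edge $e=(u,w)$ inside $\mathcal U_0$ good if $\pi_{eu}$ is injective on $\mathcal B_u$ and $\pi_{ew}$ is injective on $\mathcal B_w$. By property 1, injectivity fails at $u$ for at most a fraction $\gamma N^2/2$ of its edges. This excludes at most $\gamma N^2|\mathcal E|=\omega^2|\mathcal E|/4$ edges in total. By property 3, at least $\omega^2|\mathcal E|/4$ edges are good.

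Take a good edge and a label $l$ with $|a_{u,l}|>\tau$, and put $d=\pi_{eu}(l)$. The other labels in this fiber lie outside $\mathcal B_u$. By property 2, the left side of (15) has absolute value at least $3\tau/4$. On the right side, the labels outside $\mathcal B_w$ contribute at most $\tau/4$, and at most one label lies in $\mathcal B_w$. That label must therefore exist and belong to $\mathcal A_w$. Hence some pair in $\mathcal A_u\times\mathcal A_w$ satisfies the edge.

Label each $u\in\mathcal U_0$ independently and uniformly from $\mathcal A_u$, and label the other vertices arbitrarily. The expected fraction of satisfied edges is at least $\frac{\omega^2}4\big(\frac{\tau^2}{4r^2}\big)^2=\zeta$. This is impossible in a NO instance. □

**Proof of Theorem 5(a)** Use the parameters of Lemma 2. Let $\nu^s$, $q^s$ and $\hat{\boldsymbol x}^s$ denote the quantities of round $s$. In the norm of the inner product $\langle q,\nu\rangle$, the squared diameter of $\mathcal K$ is at most $2$, and $\|q^s\|^2\le|\mathcal S|\bar q^2$. Projection onto $\mathcal K$ does not increase the distance to $\nu^*$, so

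$$\|\nu^{s+1}-\nu^*\|^2\le\|\nu^s-\nu^*\|^2-2\theta\langle q^s,\nu^s-\nu^*\rangle+\theta^2|\mathcal S|\bar q^2 .$$

Take $\theta=\epsilon/(|\mathcal S|\bar q^2)$ and $T=\lceil2/(\theta\epsilon)\rceil$, which is polynomially bounded. Summing over the rounds gives

$$\frac1T\sum_{s=1}^T\langle q^s,\nu^s-\nu^*\rangle\le\frac1{\theta T}+\frac{\theta|\mathcal S|\bar q^2}2\le\epsilon .$$

By (8), $\min_sf(\hat{\boldsymbol x}^s)\le\lambda f^*+\alpha(\lambda)+7\epsilon$. Replace $\epsilon$ by $\epsilon/7$. □

**Proof of Theorem 5(b)** We first show that, for every mixture $\mathcal M$ and every $\epsilon>0$, there is a polynomial time reduction from Smooth Label Cover such that

$$\text{YES}\ \Rightarrow\ f^*\le\operatorname{cost}(\mathcal M)+\epsilon,\qquad\qquad\text{NO}\ \Rightarrow\ f^*\ge G^*_{\mathcal M}-3\epsilon. \tag{18}$$

*Rational data.* Perturb the weights, values and probabilities of the mixture to rational numbers, keeping constant vectors constant. The cost varies continuously, and so does $G^*$. Indeed, if all covariances vanish, then $G^*$ equals the cost. Otherwise (10) confines the infimum, for all small perturbations, to one compact interval of $\sigma$, on which $G$ is jointly continuous.

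Thus, at the price of changing the cost and $G^*$ by at most $\epsilon$, we may assume rational data. After repeating entries, we may also assume that $p_j=1/J$ and that $\boldsymbol Y_j$ is uniform on a list $\boldsymbol y_j(1),\dots,\boldsymbol y_j(Q)$. Until (18) is established, $\operatorname{cost}$ and $G^*$ refer to this rational mixture.

*The instance.* Take $r,\tau$ from Lemma 3, and choose $\omega\in(0,1)$ with $\omega G^*\le\epsilon$. Take the Label Cover parameters from Lemma 4. Create a block with penalty $\psi_j$ for each triple $(u,j,\boldsymbol z)\in\mathcal U\times[J]\times[Q]^D$. Let $\mathcal W$ consist of the points

$$\boldsymbol x_{u,j,\boldsymbol z}=\boldsymbol\mu_j+\sum_{l=1}^Da_{u,l}\big(\boldsymbol y_j(z_l)-\boldsymbol\mu_j\big), \tag{19}$$

where $(\boldsymbol a_u)$ ranges over the solutions of (15).

This is a rational affine subspace. Since $J$, $Q$ and $D$ are constants, it can be constructed in polynomial time. The zero solution gives a point $\boldsymbol x^\circ$ with the constant value $f(\boldsymbol x^\circ)=F(\boldsymbol 0)$. By (9), every point (19) satisfies

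$$f(\boldsymbol x)=\frac1{|\mathcal U|}\sum_{u\in\mathcal U}F(\boldsymbol a_u).$$

*The two cases.* In a YES instance, let $\boldsymbol a_u$ be the basis vector of the label of $u$. By (14) this solves (15), and $F(\boldsymbol a_u)=\operatorname{cost}$ for every $u$.

In a NO instance, consider any solution of (15). By Lemmas 3 and 4, at least a fraction $1-\omega$ of the vertices have $F(\boldsymbol a_u)\ge G^*-\epsilon$. The rest have $F(\boldsymbol a_u)\ge0$. Hence $f\ge G^*-2\epsilon$ throughout $\mathcal W$. Undoing the perturbation gives (18).

*Conclusion.* Since $\beta<\alpha(\lambda)$, we can choose $\mathcal M$ and $\epsilon$ so that

$$\lambda\big(\operatorname{cost}(\mathcal M)+\epsilon\big)+\beta<G^*_{\mathcal M}-4\epsilon .$$

An algorithm with the stated guarantee returns a value below $G^*_{\mathcal M}-4\epsilon$ on YES instances. On NO instances, every feasible value is at least $G^*_{\mathcal M}-3\epsilon$. Evaluating the output to accuracy $\epsilon/3$ therefore decides an NP-hard problem. □

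**Proof of Corollary 6** Merge two mixtures with weights $u$ and $1-u$. The costs average, and the new $G^*$ is at least the corresponding average of the old ones. Hence $\Gamma$ is concave and nondecreasing. By assumption, there is a mixture $\mathcal M_0$ of cost less than $c$.

Suppose $s<\Gamma(c)$. Take a mixture of cost at most $c$ with $G^*>s$, and merge it with a small amount of $\mathcal M_0$. The result has cost less than $c$ and still has $G^*>s$. Apply (18) with $\epsilon$ so small that YES instances have $f^*\le c$ and NO instances have $f^*\ge s+\epsilon$. We can tell these apart by running the supposed algorithm for its allotted time and then checking the feasibility and value of its output.

Suppose $s>\Gamma(c)$. Then $\Gamma$ is finite on its whole domain, since otherwise merging with $\mathcal M_0$ would give $\Gamma(c)=\infty$. The point $c$ is interior to that domain, so $\Gamma$ has a supergradient $\lambda$ at $c$. Constant vectors show that $\Gamma(c')\ge c'$ for all large $c'$, so $\lambda\ge1$. Every mixture satisfies

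$$G^*_{\mathcal M}\le\Gamma(\operatorname{cost}(\mathcal M))\le\Gamma(c)+\lambda\big(\operatorname{cost}(\mathcal M)-c\big).$$

Thus $\lambda c+\alpha(\lambda)\le\Gamma(c)$. Apply Theorem 5(a) with $\epsilon\le s-\Gamma(c)$. □

**Proof of Corollary 7** Apply (7) to the sign vector in $\mathcal W=\mathcal V$. This gives $\operatorname{avg}_iH_i\ge-\eta$. Since $g(\boldsymbol 0;1)=\mathbb E\psi(\sigma Z)$ and $g(\cdot\,;0)=f$, the bound follows from (6).

For hardness, use the construction (19) with a single variable $Y$ that is uniform on $\{-1,1\}$. Its mean is zero, so $\mathcal W$ is linear. In a YES instance, $\mathcal W$ contains a sign vector. In a NO instance, $f\ge\inf_\sigma\mathbb E\psi(\sigma Z)-2\epsilon$ on $\mathcal W$. The two cases are then distinguished as in the proof of Corollary 6. □

**Proof of Proposition 8**

(a) Constant vectors give $\alpha(1)\ge0$. If all members are convex, then $\sigma=0$ and Jensen's inequality give $\alpha(1)\le0$.

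Otherwise some $\psi\in\mathcal P$ exceeds its convex envelope at a point $\boldsymbol m$. By superlinear growth and Carathéodory's theorem, the envelope at $\boldsymbol m$ equals $\mathbb E\psi(\boldsymbol Y)$ for some finitely valued $\boldsymbol Y$ with mean $\boldsymbol m$. This $\boldsymbol Y$ is not constant. Let $A\le\psi$ be an affine function that supports the envelope at $\boldsymbol m$. For the mixture consisting of $(\psi,\boldsymbol Y)$ alone,

$$G(\sigma)-\operatorname{cost}=\mathbb E\,(\psi-A)\big(\boldsymbol m+\sigma\operatorname{Cov}(\boldsymbol Y)^{1/2}\boldsymbol Z\big).$$

This is positive for every $\sigma$, because $\psi-A$ is nonnegative everywhere and positive near $\boldsymbol m$. It is continuous in $\sigma$ and tends to infinity by (10). Its infimum is therefore positive.

(b) Let $\boldsymbol Y$ be uniform on $\pm\boldsymbol e$ for a unit vector $\boldsymbol e$. The cost is zero, and $G(\sigma)=3\sigma^4-2\sigma^2+1\ge2/3$. Thus $\alpha(\lambda)\ge2/3$.

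Conversely, let $\boldsymbol Y$ have mean $\boldsymbol m$ and covariance $C$. Put $u=\|\boldsymbol m\|^2$ and $v=\operatorname{tr}C$. Jensen's inequality gives $\mathbb E\psi(\boldsymbol Y)\ge(u+v-1)^2$. At $\sigma^2=1/3$,

$$\psi[C/3](\boldsymbol m)=\big(u+\tfrac v3-1\big)^2+\tfrac43\boldsymbol m^TC\boldsymbol m+\tfrac29\operatorname{tr}C^2\le\big(u+\tfrac v3-1\big)^2+\tfrac43uv+\tfrac29v^2 .$$

Subtracting,

$$\psi[C/3](\boldsymbol m)-\mathbb E\psi(\boldsymbol Y)\le\tfrac43v-\tfrac23v^2\le\tfrac23 .$$

Averaging over any mixture gives $\alpha(\lambda)\le\alpha(1)\le2/3$.

(c) Put $t=\rho^{1/4}\le1/6$. Smoothing with variance $w$ gives

$$\psi[w](m)=1-\frac{e^{-m^2/(2(1+w))}}{\sqrt{1+w}}+\rho(m^2+w). \tag{20}$$

For the lower bound, let $Y=t^{-2}$ with probability $t$, and $Y=0$ otherwise. Its mean is $m=1/t$, and its cost is at most $2t$. The fraction in (20) is at most $1/(m\sqrt e)\le t$ for every $w$. Hence $\alpha(1)\ge1-3t$.

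For the upper bound, let $Y$ have mean $m$ and variance $v$, and take $\sigma^2=t$. With $p=1-\mathbb Ee^{-Y^2/2}$, equation (20) gives

$$1-\big(\psi[tv](m)-\mathbb E\psi(Y)\big)=p+(1-t)t^4v+\frac{e^{-m^2/(2(1+tv))}}{\sqrt{1+tv}}. \tag{21}$$

If $p\ge t$ or $v\ge t^{-3}$, the right side is at least $t/2$. Otherwise,

$$\Pr(|Y|>1)\le\frac p{1-e^{-1/2}}\le3t\le\frac12 .$$

If $|m|>1$, Cantelli's inequality gives $1-3t\le v/\big(v+(|m|-1)^2\big)$, and hence $(|m|-1)^2\le6tv$. Whether or not $|m|>1$, it follows that $m^2\le12(1+tv)$. Also $1+tv\le2t^{-2}$. The last term of (21) is therefore at least $e^{-6}t/\sqrt2$.

In every case, (21) is at least $e^{-6}t/2$. Averaging over any mixture completes the proof. □
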